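\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\eps}{\varepsilon}

\title{Bahadur efficiency of maximum likelihood and Bayes estimators:\\ sharp bounds under finite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Bahadur efficiency maximum likelihood and Bayes estimators can lose in regular models with finite Fisher information. In every zone of moderate deviation probabilities, and in the local Bahadur setting, the least possible efficiency of the maximum likelihood estimator is exactly $1/4$. For the posterior mean it is $1/4$ in dimensions $d\le2$ and $2d/(d+2)^2$ for $d\ge2$. Unimodal likelihoods raise both bounds to $1/2$, and log-concave likelihoods raise them to $1$. The loss occurs in smooth classical models: we compute it for frequency estimation and for regression with Student errors. We also prove a large deviation principle for the maximum likelihood estimator without exponential moments, and derive a criterion for its efficiency.
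\end{abstract}

\section{Introduction}

Consider a sample $X_1,\dots,X_n$ of independent observations from a distribution $\Pb_\theta$, where $\theta$ lies in a compact set $\Theta\subset\R^d$. Let $\theta_0$ be the true value, let $I$ be the Fisher information matrix at $\theta_0$, and put $|t|_I=(t^TIt)^{1/2}$. We study the small error probabilities of the maximum likelihood estimator $\hat\theta_n$ and of the posterior mean $\tilde\theta_n$.

For errors of order $n^{-1/2}$ the theory is complete. The H\'ajek--Le Cam lower bound needs only differentiability in quadratic mean, and both estimators attain it under little more \cite{ha,ih,va}. For larger errors the quality of an estimator $\theta_n^*$ is measured, following Bahadur \cite{ba60,ba67}, by
\begin{equation}\label{eff}
\eff(\theta_n^*,u)=-\frac{2}{nu^2}\log\Pb_{\theta_0}\bigl(|\theta_n^*-\theta_0|_I>u\bigr).
\end{equation}
In a zone of moderate deviations, $u=u_n\to0$ and $nu_n^2\to\infty$. In the local Bahadur setting, first $n\to\infty$ and then $u\to0$. The benchmark value of \eqref{eff} is $1$, and the value $e$ means that $1/e$ times as many observations are needed for the same error probability. Ermakov obtained this benchmark in minimax form under the H\'ajek--Le Cam assumptions \cite{er03}, and studied its pointwise form in \cite{er25} (see Remark~\ref{rem1}). This raises the question whether the classical estimators reach the benchmark under such weak assumptions.

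The known results give sufficient conditions. Efficiency of $\hat\theta_n$ has been proved under exponential integrability conditions on the log-likelihood or its derivatives \cite{ba67,fu,sh,ar02}. The most recent result \cite{er26} covers both estimators. It assumes that likelihood ratios have bounded moments of an order tending to infinity. Under weaker assumptions there are exponential inequalities with unspecified or small constants \cite{ih,ws}. The Chernoff bound for the likelihood ratio, developed for estimators in \cite{gs}, corresponds to the value $1/4$ in \eqref{eff}. In the Gaussian model this bound is wasteful, since the true value is $1$.

The aim of this paper is to find what is true without the additional integrability. We prove the following lower bounds for the efficiency, where
\[
\beta_1=\tfrac14,\qquad \beta_d=\frac{2d}{(d+2)^2}\quad(d\ge2).
\]
\begin{center}
\begin{tabular}{lcc}
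\hline
likelihood of one observation & $\hat\theta_n$ & $\tilde\theta_n$\\ \hline
arbitrary & $1/4$ & $\beta_d$\\
unimodal & $1/2$ & $1/2$\\
log-concave & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
None of these constants can be improved. The first row is attained in every dimension and in every zone, however slowly $nu_n^2$ grows.

The loss is not confined to artificial families. For the frequency of a sinusoid in Gaussian noise, with lognormal amplitudes and sampling times, both estimators have local Bahadur efficiency $1/4$. For linear regression with Student errors on $\nu$ degrees of freedom and a covariate with tail index $\kappa>2$, the efficiencies of $\hat\theta_n$ and $\tilde\theta_n$ are
\[
\frac{\kappa+\nu}{\kappa+2\nu+1}\qquad\text{and}\qquad\frac{\kappa+\nu+1}{\kappa+2\nu+2}.
\]
Thus the two estimators can differ at first order. In both models the estimators become better when some observations are discarded.

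As in \cite{er25,er26}, we separate the observations whose likelihood ratio is far from one. In those papers such observations are conditioned away or made negligible by assumption. Here they determine the answer. A few of them can reshape the whole likelihood, much as one large summand governs the deviations of a heavy-tailed sum \cite{na}. Their effect is limited because an observation that multiplies the likelihood ratio by $e^h$ has probability at most about $e^{-h}$.

The plan is as follows. Section~\ref{s2} contains the general theory. The assumptions are given in Subsection~\ref{s21} and the theorems in Subsection~\ref{s22}. Subsection~\ref{s23} develops the expansion of the likelihood ratio, and Subsections~\ref{s24} and \ref{s25} prove the bounds and their sharpness. Section~\ref{s3} treats the two classical models. In Section~\ref{s4} we find the exact large deviation rate of $\hat\theta_n$ under a polynomial moment condition, and deduce a necessary and sufficient condition for local Bahadur efficiency.

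Positive constants are denoted by $c$ and $C$ and may change from line to line. We write $\E[\,\cdot\,;A]$ for $\E[\,\cdot\,\one(A)]$. Throughout, $b=nu^2$. In Sections~\ref{s2} and \ref{s3} limits are taken as $u\to0$ and $b\to\infty$ jointly. Such a limit covers all moderate deviation zones and also the local Bahadur setting (compare \cite[Section~4]{er25}).

\section{Efficiency bounds for parametric estimation}\label{s2}

\subsection{Main assumptions}\label{s21}

Let $\Pb_\theta$ have density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. Put $q_\theta=f_\theta^{1/2}$, and let $\|\cdot\|$ be the norm of $\mathbb L_2(\mu)$. The point $\theta_0$ is interior to $\Theta$, and $\Pb$, $\E$ refer to $\theta_0$.

\medskip\noindent\textbf{A1.} There is a vector function $\ell$ such that
$\|q_{\theta_0+t}-q_{\theta_0}-\frac12t^T\ell\,q_{\theta_0}\|=o(|t|)$ as $t\to0$, and $I=\E\,\ell\ell^T$ is finite and positive definite.

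\medskip\noindent\textbf{A2.} There are $\gamma\in(0,1]$ and functions $M_r$, $r>0$, with $\|M_r\|\le Cr$, such that, for $\mu$-almost all $x$,
\[
|q_\theta(x)-q_{\theta'}(x)|\le M_r(x)\,(|\theta-\theta'|/r)^\gamma
\]
for all $\theta,\theta'\in\Theta$ within distance $r$ of $\theta_0$.

\medskip\noindent\textbf{A3.} $\Pb_\theta\ne\Pb_{\theta_0}$ for $\theta\neq\theta_0$.

\medskip
Assumption A1 is the finiteness of Fisher information used in \cite{er25}. It implies $\E\ell=0$. If $\Theta$ is an interval, A2 holds as soon as $q_\theta(x)$ is absolutely continuous in $\theta$ and the information $4\|\dot q_\theta\|^2$ is bounded. Indeed, take $\gamma=1/2$ and $M_r^2=r\int_{|\theta-\theta_0|\le r}\dot q_\theta^2\,d\theta$. For convex $\Theta\subset\R^d$ and smooth densities, A2 follows from the usual condition $\sup_\theta\E_\theta|\nabla\log f_\theta|^m<\infty$ with $m>d$, $m\ge2$ \cite{ih,er26}. To see this, apply Morrey's inequality to $f_\theta^{1/m}$, with $\gamma=1-d/m$, and then H\"older's inequality.

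The estimator $\hat\theta_n$ is any measurable maximizer of the likelihood over $\Theta$. The estimator $\tilde\theta_n$ is the posterior mean for any prior whose Lebesgue density lies between two positive constants on $\Theta$.

\subsection{Bahadur efficiency for moderate deviations}\label{s22}

We call the likelihood \emph{unimodal} if, for every $x$, the function $\theta\mapsto f_\theta(x)$ is quasi-concave on a fixed ball around $\theta_0$. We call it \emph{log-concave} if these functions are log-concave on such a ball.

\begin{theorem}\label{t1}
Assume A1--A3. Then
\begin{equation}\label{main}
\liminf\eff(\hat\theta_n,u)\ge\tfrac14,\qquad \liminf\eff(\tilde\theta_n,u)\ge\beta_d .
\end{equation}
Let $\theta_n^*$ be either estimator. For every open $V\subset\R^d$,
\begin{equation}\label{open}
\liminf b^{-1}\log\Pb(\theta_n^*-\theta_0\in uV)\ge-\tfrac12\inf_{t\in V}|t|_I^2,
\end{equation}
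so that $\limsup\eff(\theta_n^*,u)\le1$. If the likelihood is unimodal, then $\liminf\eff(\theta_n^*,u)\ge1/2$. If it is log-concave, then $\eff(\theta_n^*,u)\to1$, and $(\theta_n^*-\theta_0)/u$ satisfies the large deviation principle with speed $b$ and rate function $|t|_I^2/2$.
\end{theorem}

The log-concave case includes logistic and Gaussian regression on a scalar covariate that has only a finite second moment.

\begin{theorem}\label{t2}
Let $d\ge1$, $u_n\to0$ and $nu_n^2\to\infty$. There is a family indexed by the unit ball of $\R^d$, continuously differentiable in quadratic mean and satisfying A1--A3 at $\theta_0=0$, such that
\[
\eff(\hat\theta_n,u_n)\to\tfrac14,\qquad \eff(\tilde\theta_n,u_n)\to\beta_d ,
\]
while another estimator has efficiency tending to $1$. The same values are obtained in the local Bahadur setting.
\end{theorem}

The likelihood ratio statistic suffers no such loss.

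\begin{theorem}\label{t3}
Assume A1--A3. Then
\[
\log\Pb\Bigl(2\sum_{i=1}^n\log\frac{f_{\hat\theta_n}(X_i)}{f_{\theta_0}(X_i)}>b\Bigr)=-\frac b2+o(b).
\]
\end{theorem}

So at the nominal level $\alpha=e^{-b/2}$ the likelihood ratio confidence region misses $\theta_0$ with probability $\alpha^{1+o(1)}$. The Wald ellipsoid $\{\theta:|\hat\theta_n-\theta|_I\le u\}$ can miss it with probability $\alpha^{1/4+o(1)}$.

\begin{remark}\label{rem1}
Theorem~2.3 of \cite{er25} asserts \eqref{open} for all $u_n$-consistent estimators under A1 alone. In that generality a further condition is needed. The shift family of the density $x^3e^{-x}/6$, $x>0$, has Fisher information $1/2$. The estimator $\min_iX_i$ is uniformly $u_n$-consistent if $nu_n^4\to\infty$, but it is never smaller than $\theta_0$. Hence \eqref{open} fails for $V=(-2,-1)$. For this reason we prove \eqref{open} directly for our two estimators.
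\end{remark}

\subsection{The likelihood ratio in the moderate deviation zone}\label{s23}

In all proofs we make an affine change of parameter so that $\theta_0=0$ and $I$ is the identity. Put
\[
Z(t)=\prod_{i=1}^n\frac{f_{ut}(X_i)}{f_0(X_i)},\qquad g_x(t)=t^Tx-\tfrac12|t|^2,
\]
with $Z(t)=0$ if $ut\notin\Theta$. Assumptions A1--A3 are in force.

\begin{lemma}\label{l1}
There is $c_0>0$ such that, for all $K\ge1$ and all large $b$,
\[
\Pb\bigl(Z(t)>e^{-c_0b|t|^2}\text{ for some }|t|\ge K\bigr)\le e^{-c_0K^2b}.
\]
\end{lemma}

\begin{proof}
We use \cite[Theorem~1]{ws}, which provides absolute constants $c_1,\dots,c_4>0$ with the following property. Let a class $\mathcal F$ of densities have Hellinger bracketing entropy $\mathcal H$, and let
\[
\int_0^{\sqrt2\eps}\mathcal H^{1/2}(v/c_3)\,dv\le c_4\sqrt n\,\eps^2.
\]
Then, outside an event of probability at most $4e^{-c_2n\eps^2}$, every $f\in\mathcal F$ with $\|f^{1/2}-q_0\|\ge\eps$ has likelihood ratio at most $e^{-c_1n\eps^2}$.

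By A1--A3 and compactness, $\|q_\theta-q_0\|\ge c|\theta|$ on $\Theta$. By A2, the class $\{f_\theta:|\theta|\le2r\}$ has $\mathcal H(v)\le C\log(2+r/v)$. For $\eps=cr$ the integral is at most $Cr$, so the condition holds once $nr^2$ is large. Take $r=2^jKu$, $j\ge0$, and add the probabilities.
\end{proof}

Fix $K\ge4$ with $c_0K^2\ge d+3$. Constants may depend on $K$. Define $H\ge0$ by $e^H=\sup_{|t|\le K}f_{ut}/f_0$.

\begin{lemma}\label{l2}
There are measurable sets $B=B_u\supset\{f_0=0\}$ such that $u|\ell|\to0$ uniformly on $B^c$ and
\begin{gather}
\Pb(B)\le\E[e^H;B]=o(u^2),\label{B}\\
\E[e^{u\lambda^T\ell};B^c]=1+\tfrac12u^2|\lambda|^2+o(u^2),\qquad\lambda\in\R^d.\label{mgf}
\end{gather}
Moreover, with $\xi=(nu)^{-1}\sum_i\ell(X_i)\one(X_i\notin B)$,
\begin{equation}\label{exp}
Z(t)=\exp\{b\,g_\xi(t)+b\,r(t)\}\prod_{i:\,X_i\in B}\frac{f_{ut}(X_i)}{f_0(X_i)},\qquad |t|\le K,
\end{equation}
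where $b^{-1}\log\Pb(\sup_{|t|\le K}|r(t)|>\delta)\to-\infty$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Suprema are over $|t|\le K$. Put
\[
\Delta=\sup|q_{ut}-q_0-\tfrac u2t^T\ell q_0|,\qquad F=\sup|q_{ut}-q_0|+u|\ell|q_0 .
\]
Apply A1 on a finite $\delta$-net and A2 between its points. This gives $\|\Delta\|\le o(u)+Cu\delta^\gamma$ for every $\delta\in(0,1)$, so $\|\Delta\|=o(u)$. Also $F\le Cu|\ell|q_0+\Delta$.

Let $B=\{F\ge\eta q_0\}$, first with $\eta>0$ fixed. Then $\Pb(B)\le\eta^{-2}\|F\|^2\to0$, and hence
\[
\int_BF^2d\mu\le Cu^2\E[|\ell|^2;B]+2\|\Delta\|^2=o(u^2).
\]
On $B$ we have $\sup q_{ut}\le(1+\eta^{-1})F$. Therefore
\begin{equation}\label{BB}
\int_B\sup f_{ut}\,d\mu=o(u^2).
\end{equation}
This remains true if $\eta=\eta_u\to0$ slowly enough, and we fix such a choice. It gives \eqref{B}. Since $u|\ell|<\eta$ on $B^c$ and $|\E[\ell;B^c]|=|\E[\ell;B]|=o(u)$, Taylor's formula gives \eqref{mgf}.

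Put $w_t=q_{ut}/q_0-1$ and $h_t=(2\log(1+w_t)-ut^T\ell)\one(B^c)$. Then \eqref{exp} holds with $b\,r(t)=\sum_ih_t(X_i)+b|t|^2/2$. On $B^c$ we have $|w_t|<\eta$, so
\[
|h_t|\le C\eta,\qquad |h_t|\le2(\Delta+\eta F)/q_0,\qquad \sup\E h_t^2=o(u^2).
\]
On the same set, $2\log(1+w_t)=(f_{ut}/f_0-1)-2w_t^2+O(\eta w_t^2)$. By \eqref{BB} and A1, uniformly in $t$,
\[
\E[f_{ut}/f_0-1;B^c]=\int_B(f_0-f_{ut})\,d\mu=o(u^2),\qquad \E[w_t^2;B^c]=\tfrac14u^2|t|^2+o(u^2).
\]
Thus $\E h_t=-u^2|t|^2/2+o(u^2)$, and it remains to bound $S=\sup|\sum_i(h_t(X_i)-\E h_t)|$.

For a class bounded by $1$ with second moments less than $u^2$, Lemma~3.4.2 of \cite{vw} gives
\[
\E S\le C\sqrt n\,J\Bigl(1+\frac{J}{u^2\sqrt n}\Bigr),\qquad J=\int_0^u(1+\log N_{[\,]}(v))^{1/2}dv,
\]
where $N_{[\,]}$ is the bracketing number in $\mathbb L_2(\Pb)$. Here $|h_t-h_{t'}|\le C(M_{Ku}/q_0+u|\ell|)|t-t'|^\gamma$. So $J\le Cu$ and $\E S=O(\sqrt b)$. Talagrand's inequality \cite{ma} states that
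\[
\Pb\bigl(S>2\E S+C(\sigma\sqrt{nz}+mz)\bigr)\le e^{-z}
\]
for functions bounded by $m$ with variances at most $\sigma^2$. We have $\sigma=o(u)$ and $m=o(1)$. For $z=Lb$, with any fixed $L$, the threshold is therefore $o(b)$.
\end{proof}

To bound error probabilities from above, we compare the likelihood at a point $y$ with the likelihood at $(1-s)y$. For $0<s\le1$, $\rho>0$ and a function $W\ge0$, which may depend on $u$, put
\[
\Lambda(y,s,W)=\exp\Bigl\{b\,g_\xi(y)-b\,g_\xi((1-s)y)+\sum_{i:\,X_i\in B}W(X_i)\Bigr\},
\qquad \varphi(\rho,s)=\rho s(2-s-\rho s).
\]
Note that $\varphi\le1$.

\begin{lemma}\label{l3}
Suppose that
\begin{equation}\label{adm}
\E[e^{\rho W};B]=o(u^2).
\end{equation}
Then, for fixed $y$ and any measurable sets $N$,
\begin{gather}
\E\Lambda^\rho(y,s,W)\le\exp\{-\tfrac12b\,\varphi(\rho,s)|y|^2+o(b)\},\label{m1}\\
\E[\Lambda^\rho(y,s,W);\,X_i\in N\text{ for some }i]\le2n\,\E[e^{\rho W};N]\exp\{-\tfrac12b\,\varphi(\rho,s)|y|^2+o(b)\}.\label{m2}
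\end{gather}
\end{lemma}

\begin{proof}
We have
\[
\Lambda^\rho=e^{-\rho b(s-s^2/2)|y|^2}\prod_{i=1}^n\bigl(e^{\rho W}\one(B)+e^{\rho s u\,y^T\ell}\one(B^c)\bigr)(X_i).
\]
By \eqref{mgf} and \eqref{adm}, each factor has mean $1+\rho^2s^2u^2|y|^2/2+o(u^2)$. This gives \eqref{m1}. For \eqref{m2}, sum over the index $i$ with $X_i\in N$ and bound the $i$th factor by $2e^{\rho W}$.
\end{proof}

For the Bayes estimator we also need the width of the likelihood of one observation near the true value. Let $\omega(x)$ be the largest $v\in[0,1]$ such that $q_{ut}(x)\ge q_0(x)/2$ for all $|t|\le v$. If $\omega<v\le1$, then $M_{uv}>q_0/2$. Hence $\Pb(\omega<v)\le Cu^2v^2$, and
\begin{equation}\label{om}
\E[\omega^{-p};B]=O(u^2),\qquad 0<p<2.
\end{equation}

\begin{lemma}\label{l4}
Let $0<\delta<1/2$, and let $\mathcal Y$ be a finite $\delta$-net in $D=\{1-\delta\le|t|\le K\}$. For small $u$ and large $b$ there is an event $\Omega$ with $\Pb(\Omega^c)\le e^{-b/2}$ on which the following hold, with $C$ independent of $\delta$.

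(i) Let $f_{ut}(X_i)\le e^{W(X_i)}f_{u(1-s)t}(X_i)$ for all $i\le n$ and $t\in D$, where $s$ is fixed. If $|\hat\theta_n|>u$, or if $s<1$ and $|\tilde\theta_n|>u$, then
\begin{equation}\label{red}
\max_{y\in\mathcal Y}\Lambda(y,s,W)\ge e^{-C\delta b}.
\end{equation}

(ii) If $|\tilde\theta_n|>u$, then $\int_DZ\,dt\ge c\delta\int Z\,dt$, and \eqref{red} holds with $s=1$ and $e^W=4e^H\omega^{-d}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that
\[
Z(t)\le e^{-c_0b|t|^2}\ \ (|t|\ge K),\qquad\sup|r|\le\delta,\qquad|\xi|\le2,\qquad \prod_{X_i\in B}\frac{\omega^d(X_i)}4\ge e^{-db}.
\]
The first two conditions are covered by Lemmas~\ref{l1} and \ref{l2}. By \eqref{B} and \eqref{mgf}, $b^{-1}\log\E e^{b\lambda^T\xi}\to|\lambda|^2/2$, so the third fails with probability at most $e^{-2b+o(b)}$. By \eqref{om}, \eqref{B} and H\"older's inequality, $\E[\omega^{-1};B]=o(u^2)$. Markov's inequality for $\prod_{X_i\in B}4^{1/d}/\omega(X_i)$ then shows that the fourth fails with probability at most $e^{-b+o(b)}$. We now work on $\Omega$.

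Integrate \eqref{exp} over the centered ball of radius $b^{-1/2}\prod_{X_i\in B}\omega(X_i)$. The average of $e^{bt^T\xi}$ over a centered ball is at least $1$. So
\begin{equation}\label{den}
\int Z\,dt\ge cb^{-d/2}e^{-\delta b}\prod_{X_i\in B}\frac{\omega^d(X_i)}4\ge e^{-(d+1)b}.
\end{equation}
By the choice of $K$, it follows that $\int_{|t|\ge K}|t|Z\,dt=o(\int Z\,dt)$. If $\Pi$ is the posterior law of $t$, then $|\tilde\theta_n|/u\le1-\delta+K\Pi(D)+o(1)$. This proves the first claim of (ii). That claim implies $\sup_DZ\ge c\delta\int Z\,dt$. Bound the left side by \eqref{exp} and the right side by \eqref{den}. Since $g_\xi$ is $(K+2)$-Lipschitz on $|t|\le K$, we may pass to a point of $\mathcal Y$, and the second claim follows.

For (i) it is enough, by \eqref{exp}, to find $t\in D$ with $Z(t)>0$ and $Z(t)\ge c'Z((1-s)t)$, where $c'>0$ does not depend on $n$ or $u$. If $|\hat\theta_n|>u$, take $t=\hat\theta_n/u$. It lies in $D$ because $Z(t)\ge Z(0)=1$. If $s<1$ and $|\tilde\theta_n|>u$, such a point exists because, by (ii),
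\[
\int_DZ(t)\,dt\ge c\delta\int Z\,dt\ge c\delta(1-s)^d\int_DZ((1-s)t)\,dt.\qedhere
\]
\end{proof}

To bound error probabilities from below, we prescribe $k$ exceptional observations and let the others imitate a Gaussian experiment.

\begin{lemma}\label{l5}
Fix $k\ge0$, $\delta>0$ and $x\in\R^d$ with $|x|^2/2<c_0K^2$. Let $Z'$ be the likelihood ratio of $n-k$ of the observations. Let $G_x$ be the event that none of them lies in $B$, and
\[
\sup_{|t|\le K}|\log Z'(t)-b\,g_x(t)|\le\delta b,\qquad
\sup_{|t|\ge K}Z'(t)+\int_{|t|\ge K}|t|Z'(t)\,dt\le e^{-b}.
\]
Then $\Pb(G_x)\ge\exp\{-b|x|^2/2+o(b)\}$.
\end{lemma}

\begin{proof}
Use Lemmas~\ref{l1} and \ref{l2} for $n-k$ observations, noting that $(n-k)u^2\sim b$. By \eqref{B}, the probability that none lies in $B$ is $e^{o(b)}$. Conditionally on this, \eqref{mgf} and the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{dz} show that $|\xi-x|<\delta/(3K)$ with probability at least $\exp\{-b|x|^2/2+o(b)\}$. The event $\sup|r|>\delta/3$ and the event of Lemma~\ref{l1} have exponentially smaller probabilities and can be removed.
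\end{proof}

\subsection{Proofs of the bounds}\label{s24}

\begin{proof}[Proof of Theorem~\ref{t1}]
Suppose that \eqref{adm} holds, and that on $\Omega$ the inequality $|\theta_n^*|>u$ implies \eqref{red}. Let $\varphi(\rho,s)\ge0$. By Markov's inequality and \eqref{m1},
\[
\Pb(|\theta_n^*|>u)\le e^{-b/2}+\exp\{-\tfrac12b(1-\delta)^2\varphi(\rho,s)+C\rho\delta b+o(b)\}.
\]
Letting $\delta\to0$, we get
\begin{equation}\label{key}
\liminf\eff(\theta_n^*,u)\ge\varphi(\rho,s).
\end{equation}
We make four choices of $(\rho,s,W)$. In the first three, \eqref{adm} follows from \eqref{B}, and \eqref{red} follows from Lemma~\ref{l4}(i).

\emph{Maximum likelihood, general case.} We have $f_{ut}\le e^Hf_0$. Take $s=1$, $W=H$ and $\rho=1/2$. Then $\varphi=1/4$.

\emph{Unimodal likelihood.} We have $f_{ut/2}\ge\min(f_0,f_{ut})\ge e^{-H}f_{ut}$. Take $s=1/2$, $W=H$ and $\rho=1$. Then $\varphi=1/2$.

\emph{Log-concave likelihood.} We have $f_{u(1-s)t}\ge f_0^sf_{ut}^{1-s}\ge e^{-sH}f_{ut}$. Take $W=sH$ and $\rho=1/s$. Then $\varphi=1-s$, and $s$ may be arbitrarily small.

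\emph{Posterior mean, general case.} Use Lemma~\ref{l4}(ii). For $\rho<1$, H\"older's inequality gives
\[
\E[e^{\rho W};B]\le4^\rho\,\E[e^H;B]^\rho\;\E[\omega^{-d\rho/(1-\rho)};B]^{1-\rho}.
\]
By \eqref{B} and \eqref{om}, this is $o(u^2)$ if $\rho<2/(d+2)$. The supremum of $\varphi(\rho,1)=\rho(1-\rho)$ over this range is $\beta_d$.

To prove \eqref{open}, take $x\in V$ and enlarge $K$ so that $K>|x|+1$ and Lemma~\ref{l5} applies with $k=0$. Note that $g_x(t)=|x|^2/2-|t-x|^2/2$. On $G_x$, the set $|t-x|>3\sqrt\delta$ contains no maximizer of $Z$. Its contribution to $\int(1+|t|)Z\,dt/\int Z\,dt$ tends to zero. Hence $|\theta_n^*/u-x|\le4\sqrt\delta$ on $G_x$, and \eqref{open} follows.

In the log-concave case it remains to prove the upper bound for closed sets. This follows from $\eff(\theta_n^*,au)\to1$, applied with any $a>0$ smaller than the distance from the set to the origin.
\end{proof}

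\begin{proof}[Proof of Theorem~\ref{t3}]
On $\Omega$ the maximum of $Z$ is attained in $|t|\le K$. By \eqref{exp}, it is at most $e^{C\delta b}\max_y\Lambda(y,1,H)$, where $y$ runs over a finite $\delta$-net of this ball. Since $\varphi(1,1)=0$, \eqref{m1} gives $\E\Lambda(y,1,H)\le e^{o(b)}$. Markov's inequality yields the upper bound. For the lower bound use Lemma~\ref{l5} with $k=0$ and $|x|^2=1+4\delta$. On $G_x$ we have $\log Z(x)>b/2$.
\end{proof}

\subsection{Sharpness in every zone}\label{s25}

\begin{proof}[Proof of Theorem~\ref{t2}]
We add to a Gaussian shift a discrete observation that carries no Fisher information at the origin.

\emph{The family.} Define $i(u)$ by $1\le2^{i(u)}u<2$. For $i\ge1$, let $\eps_i$ be the largest of the numbers $1/i$ and $(1+nu_n^2)^{-1}$ with $i(u_n)=i$. Then $\eps_i\to0$. The inequality
\begin{equation}\label{zone}
\eps_{i(u)}\ge(1+b)^{-1}
\end{equation}
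holds for $u=u_n$ and large $n$. It also holds for fixed small $u$ and large $n$. We take limits subject to \eqref{zone}.

Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $|\tau|\le1/2$ and to $0$ on $|\tau|\ge1$. Let $e_1$ be the first basis vector. Let $\psi_1,\psi_2,\dots$ enumerate the functions $(r^2-|\tau-ze_1|^2)_+^2$ with rational $z\in[1,3]$ and $r\in(0,1/2]$. For $i,j,k\ge1$ put
\[
a_{ijk}(\theta)=\frac{c\,\eps_i}{jk}\Bigl\{2^{-i}e^{-j}\chi(2^ie^j\theta)+2^{-i}\psi_k(2^i\theta)\Bigr\},
\]
where $c$ is so small that $\sum\sup_\theta a_{ijk}^2\le1/2$. An observation is a pair $(Y,J)$ of independent variables. Here $Y$ is normal with mean $\theta$ and identity covariance. The variable $J$ equals $(i,j,k)$ with probability $a_{ijk}^2(\theta)$, and equals $0$ with the remaining probability $a_0^2(\theta)$.

\emph{Regularity.} The two terms in braces have disjoint supports. Each has a scale $l$, equal to $2^{-i}e^{-j}$ or $2^{-i}$. It is bounded by $l$, is $C$-Lipschitz, and has zero gradient outside $l/2\le|\theta|\le4l$. So, for given $\theta,j,k$, only a bounded number of indices $i$ have $\nabla a_{ijk}(\theta)\ne0$. Since $\eps_i\to0$, the series $\sum|\nabla a_{ijk}|^2$ converges uniformly. Hence $\theta\mapsto(a_0,(a_{ijk}))$ is continuously differentiable as a map into $\ell_2$, with zero derivative at $0$. This gives A1 with $I$ the identity.

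On the ball $|\theta|\le r$, a term of scale $l$ is constant if $l>2r$. Otherwise its increments are at most $C(lr)^{1/2}(|\theta-\theta'|/r)^{1/2}$. For given $j,k$, the sum of $lr$ over the indices $i$ with $l\le2r$ is at most $Cr^2$. So A2 holds with $\gamma=1/2$ for $J$, and therefore for $(Y,J)$. Assumption A3 is clear, and the sample mean of the $Y$'s has efficiency tending to $1$.

\emph{The exceptional observation.} By Theorem~\ref{t1}, we only need lower bounds for the error probabilities. Fix $\delta<1/10$, $x\in(0,1/2]$ and $M>0$. Put $i=i(u)$, $\sigma=2^iu$ and $j=\lceil Mb\rceil$. Choose $k$, from a finite set depending only on $\delta$, so that $\psi_k(\sigma t)$ is supported in the ball $T=\{|t-(1+2\delta)e_1|\le\delta\}$.

Consider the event that one observation has $J=(i,j,k)$ and $|Y|\le1$, while the others satisfy $G_{xe_1}$. The exceptional observation lies in $B$, because its likelihood vanishes somewhere on $|t|\le K$. Hence its $n$ possible positions give disjoint events. Since $n4^{-i}\ge b/4$, Lemma~\ref{l5} and \eqref{zone} show that the total probability is at least
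\begin{equation}\label{cost}
c\,n\,a_{ijk}^2(0)\,\Pb(G_{xe_1})\ge\exp\{-b(2M+x^2/2)+o(b)\}.
\end{equation}
On this event the likelihood is proportional, within bounded factors, to
\[
\bigl\{e^{-2j}\chi^2(e^j\sigma t)+\psi_k^2(\sigma t)\bigr\}Z'(t).
\]
The first term is supported in $|t|\le e^{-j}$. Its maximum is at most $e^{-2Mb+2\delta b}$, and its integral is at most $Ce^{-(d+2)Mb+2\delta b}$. The second term is supported in $T$. Its maximum and its integral are both at least $c_\delta e^{b(x-1/2-5\delta)}$.

For $\hat\theta_n$ take $x=1/2$ and $M=4\delta$. Then $\hat\theta_n/u\in T$, and \eqref{cost} gives $\limsup\eff(\hat\theta_n,u)\le1/4+16\delta$.

For $\tilde\theta_n$ take $(d+2)M=1/2-x+8\delta$. Then the posterior mass of $T$ tends to $1$, so $|\tilde\theta_n|>u$. By \eqref{cost},
\[
\limsup\eff(\tilde\theta_n,u)\le x^2+\frac4{d+2}\Bigl(\frac12-x+8\delta\Bigr).
\]
For $x=\min\{1/2,\,2/(d+2)\}$ the right side tends to $\beta_d$ as $\delta\to0$.
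\end{proof}

\section{Exact efficiency in two classical models}\label{s3}

In this section $\Theta$ is a compact interval and $\theta_0$ is any interior point. In both models the densities are positive and analytic in $\theta$, and the Fisher information is constant. So A1 holds \cite[Lemma~7.6]{va}, as do A2 and A3. The Kullback--Leibler divergence is asymptotic to $I(\theta-\theta_0)^2/2$, so Bahadur's original bound applies. In the proofs we shift the parameter and rescale the covariate so that $\theta_0=0$ and $I=1$.

\subsection{Frequency of a signal in Gaussian noise}

We observe $(A,T,Y)$, where
\[
Y=Ae^{\mathrm i\theta T}+\eps .
\]
The amplitude $A$ and the time $T$ are lognormal, $\eps$ is a standard normal vector in $\mathbb C=\R^2$, and the three are independent. The $k$th derivative of $\log f_\theta$ is bounded by $|Y|AT^k$, which has moments of all orders.

\begin{theorem}\label{t4}
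If $b/\log^2(1/u)\to\infty$, then $\eff(\hat\theta_n,u)\to1/4$ and $\eff(\tilde\theta_n,u)\to1/4$. In particular, both estimators have local Bahadur efficiency $1/4$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t1}, it suffices to bound the error probabilities from below. Fix $\delta<1/20$ and $x=1/2+10\delta$. Let the first observation satisfy
\[
b\le A\le2b,\qquad|\eps|\le1,\qquad t^*:=2\pi/(uT)\in[1+2\delta,1+3\delta].
\]
This has probability at least $\exp\{-C\log^2b-C\log^2(1/u)\}=e^{o(b)}$. The likelihood of this observation is proportional to
\[
\lambda(t)=\exp\{-\tfrac12|\eps+A(1-e^{2\pi\mathrm it/t^*})|^2\}\le1.
\]
We have $\lambda(t)\ge c$ if $|t-t^*|\le1/b$, and $\lambda(t)\le e^{-c\delta^2b^2}$ if $t$ is at distance at least $\delta$ from $t^*\mathbb Z$.

Let the other observations satisfy $G_x$. Then $g_x(t^*)\ge8\delta$, while $g_x(t)\le\delta$ for $t\le\delta$ and for $t\ge2$. Consequently $\lambda Z'\ge ce^{7\delta b}$ on $|t-t^*|\le1/b$, and $\lambda Z'\le e^{2\delta b}$ on $|t-t^*|\ge\delta$. Together with the tail bound in $G_x$, this shows that both estimators exceed $u$. The probability of the whole event is at least $\exp\{-bx^2/2+o(b)\}$. Let $\delta\to0$.
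\end{proof}

\subsection{Regression with Student errors}

We observe $(U,Y)$, where $Y=\theta U+\eps$. The error has Student's distribution with $\nu>0$ degrees of freedom and is independent of $U$. For some $\kappa>2$,
\[
cz^{-\kappa}\le\Pb(|U|>z)\le Cz^{-\kappa},\qquad z\ge1 .
\]

\begin{theorem}\label{t5}
In every moderate deviation zone,
\begin{equation}\label{st}
\eff(\hat\theta_n,u)=\min\Bigl\{1,\ \frac{\kappa+\nu}{\kappa+2\nu+1}+\frac{2(\kappa-2)\log(1/u)}{b}\Bigr\}+o(1).
\end{equation}
If $b/\log(1/u)\to\infty$, then
\begin{equation}\label{stb}
\eff(\tilde\theta_n,u)\to\frac{\kappa+\nu+1}{\kappa+2\nu+2}.
\end{equation}
\end{theorem}

The likelihood is unimodal, and both fractions tend to $1/2$ as $\nu\to\infty$. So the constant $1/2$ in Theorem~\ref{t1} is sharp for both estimators. By \eqref{st}, the loss begins when $b$ is of order $\log n$, that is, at polynomially small error probabilities.

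\begin{proof}
Put $m=\nu+1$. The error density $p$ lies between two constant multiples of $(1+|y|)^{-m}$, and $f_{ut}=p(\eps-tuU)$. Put
\[
v=u|U|,\qquad N=\{v>1\},\qquad\rho_0=\frac{\kappa+\nu}m,\qquad\rho_1=\frac{\kappa+m}m .
\]
The fractions in \eqref{st} and \eqref{stb} are $\rho_0/(1+\rho_0)$ and $\rho_1/(1+\rho_1)$. We shall use the identities
\begin{equation}\label{id}
\varphi\Bigl(\rho,\frac1{1+\rho}\Bigr)=\frac\rho{1+\rho}=\min_{0<x<1}\{x^2+\rho(1-x)^2\}.
\end{equation}

\emph{Two moment bounds.} For $1/2\le|t|\le K$ let $e^{W_t}=f_{ut}/\inf_{|t'|\le K}f_{ut'}$, and let $W=\sup_tW_t$. Then
\begin{equation}\label{W}
e^{W_t}\le C\Bigl(1+\frac{v}{1+|\eps-tuU|}\Bigr)^m .
\end{equation}
In particular $W\le C$ off $N$. If $v\ge4|\eps|$, then $|\eps-tuU|\ge v/4$. Hence $e^W\le C(1+\min(|\eps|,v))^m$. Now $\Pb(N)\le Cu^\kappa$, and $\Pb(\min(|\eps|,v)>z)\le Cu^\kappa z^{-\kappa-\nu}$ for $z\ge1$. Therefore
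\begin{equation}\label{w0}
\E[e^{\rho W};N]\le Cu^\kappa,\qquad\rho<\rho_0 .
\end{equation}
Next fix $t$, $\rho\ge1$, and $U$ with $v>1$. The right side of \eqref{W} is bounded unless $|\eps-tuU|<v/4$, and in that case $p(\eps)\le Cv^{-m}$. Since $m\rho>1$, integration in $\eps$ gives $\E[e^{\rho W_t}\mid U]\le Cv^{m(\rho-1)}$. Therefore
\begin{equation}\label{w1}
\sup_t\E[e^{\rho W_t};N]\le Cu^\kappa,\qquad1\le\rho<\rho_1 .
\end{equation}
Since $\kappa>2$, in these ranges $W$ and $W_t$ satisfy \eqref{adm}, the latter uniformly in $t$.

\emph{Upper bound for the error probability of $\hat\theta_n$.} If no observation lies in $N$, Lemma~\ref{l4}(i) applies with a constant function in place of $W$ and with any $s$. Take $\rho=1/s$ and $s\to0$. This part of the probability is at most $e^{-b/2+o(b)}$. If some observation lies in $N$, use Lemma~\ref{l4}(i), \eqref{m2} and \eqref{w0} with $s=1/(1+\rho)$. Let $\delta\to0$ and $\rho\uparrow\rho_0$. This part is at most
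\[
e^{-b/2}+nu^\kappa\exp\Bigl\{-\frac b2\,\frac{\rho_0}{1+\rho_0}+o(b)\Bigr\}.
\]
As $nu^\kappa=bu^{\kappa-2}$, we obtain ``$\ge$'' in \eqref{st}.

\emph{Upper bound for the error probability of $\tilde\theta_n$.} Let $1\le\rho<\rho_1$ and $s=1/(1+\rho)$. Split $D$ into finitely many intervals $T$ of length at most $\delta$, and choose a point $y$ in each. On $\Omega\cap\{|\tilde\theta_n|>u\}$, Lemma~\ref{l4}(ii) gives an interval with $\int_TZ\ge c_\delta\int_{(1-s)T}Z$. By \eqref{exp},
\[
\frac1{|T|}\int_T\Lambda(y,s,W_t)\,dt\ge e^{-C\delta b}.
\]
Raise this to the power $\rho$, and apply Jensen's inequality, Markov's inequality and \eqref{m1}. As in \eqref{key}, $\liminf\eff(\tilde\theta_n,u)\ge\rho/(1+\rho)$. Let $\rho\uparrow\rho_1$.

\emph{Lower bound for the error probability of $\hat\theta_n$.} Choose $C_1$ so that $\Pb(z<|U|\le C_1z)\ge cz^{-\kappa}$ for $z\ge1$. Fix $x\in(0,1)$ and a small $\delta$, and define $M$ by $mM=(1+2\delta-x)^2/2+3\delta$. Call an observation exceptional if
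\[
e^{Mb}<v\le C_1e^{Mb},\qquad t^*:=\eps/(uU)\in[1+\delta,1+2\delta].
\]
This has probability at least $c_\delta u^\kappa e^{-(\kappa+\nu)Mb}$. For such an observation $f_{ut^*}=p(0)$, while $f_{ut}\le C_\delta e^{-mMb}$ for $|t|\le1$. In particular it lies in $B$.

If the other observations satisfy $G_x$, then $Z'(t^*)/Z'(t)\ge e^{-mMb+\delta b}$ for $|t|\le1$. So $|\hat\theta_n|>u$. The $n$ positions of the exceptional observation give disjoint events. Hence
\[
\Pb(|\hat\theta_n|>u)\ge nu^\kappa\exp\{-\tfrac b2\,(x^2+\rho_0(1-x)^2+C\delta)\}.
\]
With \eqref{id} and \eqref{open}, this gives ``$\le$'' in \eqref{st}.

\emph{Lower bound for the error probability of $\tilde\theta_n$.} A single peak is too narrow to be the cheapest way to move the posterior, so we align $k$ of them. Put $t^*=1+2\delta$, and define $M$ by $(km-1)M=(t^*-x)^2/2+3\delta$. Let each of the first $k$ observations satisfy
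\[
e^{Mb}<v\le C_1e^{Mb},\qquad|\eps-t^*uU|\le1 .
\]
Each does so with probability at least $cu^\kappa e^{-(\kappa+m)Mb}$. The product of their likelihoods is at least $c^k$ for $|t-t^*|\le e^{-Mb}$, and at most $C_\delta^ke^{-kmMb}$ for $|t-t^*|\ge\delta$. If the other observations satisfy $G_x$, then
\[
\frac{\int_{|t-t^*|\ge\delta}(1+|t|)Z\,dt}{\int Z\,dt}
\le\exp\bigl\{b\bigl[-(km-1)M+\tfrac12(t^*-x)^2+2\delta\bigr]+o(b)\bigr\}\to0 ,
\]
so $\tilde\theta_n>u$. Since $\log(1/u)=o(b)$, we get
\[
\limsup\eff(\tilde\theta_n,u)\le x^2+\frac{k(\kappa+m)}{km-1}\bigl((1-x)^2+C\delta\bigr).
\]
Let $\delta\to0$ and $k\to\infty$, and use \eqref{id}.
\end{proof}

\begin{remark}
In both models the loss is avoidable. Discard the observations with $\max(A,T)>L$, respectively $|U|>L$. For the remaining ones, $\log f_\theta$ has a Lipschitz constant $G$ with a finite exponential moment. Then $W=KuG$ satisfies \eqref{adm} for every $\rho$, since
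\[
\E[e^{\rho W};B]\le e^\rho\,\Pb(B)+\E[e^{\rho W};W>1]=o(u^2).
\]
By \eqref{key} and \eqref{open}, both estimators computed from the reduced sample have limiting efficiency $I_L/I$. Here $I_L$ is the information in the reduced observation, and $I_L\to I$ as $L\to\infty$.
\end{remark}

\section{Large deviations and local Bahadur asymptotic efficiency}\label{s4}

For fixed errors, the rate function of $\hat\theta_n$ is usually obtained from the likelihood equation, under exponential moment conditions \cite{kk,ar06}. The models of Section~\ref{s3} show that one must also compare the likelihood at distant points. We do this under the following condition of Cram\'er type.

\medskip\noindent\textbf{G.} The densities are positive, the measures $\Pb_\theta$ are distinct, and
\[
|\log f_\theta-\log f_{\theta'}|\le G\,|\theta-\theta'|\qquad(\theta,\theta'\in\Theta),
\]
where $\E G^p<\infty$ for every $p$.

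\medskip
For $y\in\Theta$ and a finite nonnegative measure $\lambda$ on $\Theta$, put
\[
\Psi(y,\lambda)=\E\exp\Bigl\{\int_\Theta\log\frac{f_y(X_1)}{f_\theta(X_1)}\,\lambda(d\theta)\Bigr\},\qquad
R(y)=-\log\inf_\lambda\Psi(y,\lambda).
\]
The value $\Psi=\infty$ is allowed. Let $R_*$ be the largest lower semicontinuous function not exceeding $R$.

\begin{theorem}\label{t6}
Assume G. For every relatively open $V\subset\Theta$ and every closed $F\subset\Theta$,
\[
\liminf_{n\to\infty}\frac1n\log\Pb(\hat\theta_n\in V)\ge-\inf_VR_*,\qquad
\limsup_{n\to\infty}\frac1n\log\Pb(\hat\theta_n\in F)\le-\inf_FR_* .
\]
\end{theorem}

\begin{corollary}\label{c1}
Assume A1--A3 and G. Then
\begin{equation}\label{loc}
\liminf_{u\to0}\liminf_{n\to\infty}\eff(\hat\theta_n,u)=\liminf_{y\to\theta_0}\frac{2R(y)}{|y-\theta_0|_I^2}.
\end{equation}
In particular, $\hat\theta_n$ has local Bahadur efficiency $1$ if and only if there are measures $\lambda_y$ with
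\[
\Psi(y,\lambda_y)\le1-\tfrac12|y-\theta_0|_I^2+o(|y-\theta_0|^2),\qquad y\to\theta_0 .
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{t6}]
Let $\mathcal Q$ be the convex set of probability measures $Q$ that have a bounded density with respect to $\Pb$ and under which $G$ is essentially bounded. Let $\mathcal K(Q)$ be the Kullback--Leibler divergence of $Q$ from $\Pb$. Put $L_Q(\theta)=\int\log(f_\theta/f_{\theta_0})\,dQ$. This function is continuous.

If $|\phi|\le CG$, then $-\log\E e^\phi=\inf_{Q\in\mathcal Q}\{\mathcal K(Q)-\int\phi\,dQ\}$. One inequality is Jensen's. For the other, take $dQ$ proportional to $e^\phi\one(G\le l)\,d\Pb$ and let $l\to\infty$.

Let $R_N(y)$ be defined as $R(y)$, but with $\lambda(\Theta)\le N$. These measures form a weakly compact convex set. The function $\mathcal K(Q)+\int(L_Q(\theta)-L_Q(y))\,\lambda(d\theta)$ is affine and continuous in $\lambda$, and convex in $Q$. By the minimax theorem \cite{fan},
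\begin{equation}\label{dual}
R_N(y)=\inf_{Q\in\mathcal Q}\bigl\{\mathcal K(Q)+N(\max L_Q-L_Q(y))\bigr\}.
\end{equation}
Also $R_N\uparrow R$. In particular, $R(y)\le\mathcal K(Q)$ whenever $y$ maximizes $L_Q$.

\emph{Claim.} Suppose that $y_N\to y$ and $R_N(y_N)\le r<\infty$ along a sequence $N\to\infty$. Then, for every open neighborhood $V$ of $y$ and every $\eps>0$, there is $Q\in\mathcal Q$ such that $\mathcal K(Q)\le r+\eps$ and all maximizers of $L_Q$ lie in $V$.

By \eqref{dual}, there are $Q_N$ with $\mathcal K(Q_N)\le r+1/N$ and $\max L_{Q_N}-L_{Q_N}(y_N)\le(r+1)/N$. Let $Q^*=\Pb_y(\,\cdot\mid G\le l)\in\mathcal Q$. The inequality $\log z\le2(\sqrt z-1)$ gives
\[
\int_{G\le l}f_y\log\frac{f_\theta}{f_y}\,d\mu\le2\Bigl(\int q_\theta q_y\,d\mu-\Pb_y(G\le l)\Bigr).
\]
The affinity $\int q_\theta q_y\,d\mu$ is continuous in $\theta$ and is less than $1$ on the compact set $\Theta\setminus V$. So, for large $l$, $L_{Q^*}(y)-L_{Q^*}(\theta)\ge c>0$ for all $\theta\notin V$.

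Take $Q=(1-\alpha)Q_N+\alpha Q^*$, where $0<\alpha<1$ and $\alpha\mathcal K(Q^*)<\eps/2$. For large $N$ we have $\mathcal K(Q)\le r+\eps$, and
\[
L_Q(y_N)-L_Q(\theta)\ge\alpha c/2-(r+1)/N>0,\qquad\theta\notin V .
\]
This proves the claim.

\emph{Lower bound.} Let $y\in V$ with $R(y)<\infty$. Apply the claim with $y_N=y$ and $r=R(y)$. Under $Q$ the normalized log-likelihood ratio converges uniformly to $L_Q$, because $G$ is bounded. So $Q^n(\hat\theta_n\in V)\to1$. Bahadur's change of measure and the law of large numbers for $\log(dQ/d\Pb)$ give
\[
\Pb(\hat\theta_n\in V)\ge e^{-n(\mathcal K(Q)+\eps)}\bigl(Q^n(\hat\theta_n\in V)-o(1)\bigr).
\]
It remains to note that $\inf_VR=\inf_VR_*$.

\emph{Upper bound.} Fix $\eps>0$. For every $p$, $\Pb(\max_iG(X_i)>e^{\eps n})\le ne^{-p\eps n}\E G^p$, so this event is negligible. Take a net in $F$ of mesh $n^{-1}e^{-\eps n}$, with at most $Cn^de^{d\eps n}$ points. If $\max_iG(X_i)\le e^{\eps n}$ and $\hat\theta_n\in F$, then some point $y$ of the net satisfies
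\[
\sum_i\log\frac{f_y(X_i)}{f_\theta(X_i)}\ge-1\qquad\text{for all }\theta\in\Theta .
\]
Integrate against $\lambda$ with $\lambda(\Theta)\le N$ and apply Markov's inequality. For given $y$, the probability is at most $e^{N-nR_N(y)}$. Since $\eps$ and $N$ are arbitrary,
\[
\limsup_{n\to\infty}\frac1n\log\Pb(\hat\theta_n\in F)\le-r,\qquad r=\sup_N\inf_FR_N .
\]
If $r<\infty$, choose $y_N\in F$ with $R_N(y_N)\le r+\eps$, and a limit point $y\in F$. By the claim, every neighborhood of $y$ contains a point where $R\le r+2\eps$. Hence $\inf_FR_*\le r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Normalize as before, and put $E(u)=\inf_{|y|>u}R(y)$. By Theorem~\ref{t6}, for $u'<u$ every limit point of $-n^{-1}\log\Pb(|\hat\theta_n|>u)$ lies between $E(u')$ and $E(u)$. So the left side of \eqref{loc} equals $\liminf_{u\to0}2E(u)/u^2$. Taking for $\lambda$ the mass $1/2$ at the origin gives
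\[
R(y)\ge-\log\int q_yq_0\,d\mu\ge c|y|^2.
\]
Hence $R$ is bounded away from zero outside each neighborhood of the origin, and $\liminf_{u\to0}E(u)/u^2=\liminf_{y\to0}R(y)/|y|^2$. This proves \eqref{loc}. The criterion follows, since by Theorem~\ref{t1} the efficiency is at most $1$.
\end{proof}

\begin{remark}
No finite number of moments of $G$ is enough in Theorem~\ref{t6}. In the Student model $G=C|U|$ has all moments of order less than $\kappa$, and $\kappa$ is arbitrary. Let $\lambda$ be the mass $\rho\in[1,\rho_1)$ at $(1-s)y$, with $s=1/(1+\rho)$, and put $u=|y|$. By \eqref{w1}, the set $B$ contributes $o(u^2)$ to $\Psi(y,\lambda)$. On $B^c$, the moment estimates for $h_t$ in the proof of Lemma~\ref{l2} give $1-\varphi(\rho,s)u^2/2+o(u^2)$. So the right side of \eqref{loc} is at least $\rho_1/(1+\rho_1)$. By Theorem~\ref{t5}, the left side is the smaller number $\rho_0/(1+\rho_0)$.
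\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ar02} M.~A. Arcones. Moderate deviations for M-estimators. \emph{Test} 11 (2002), 465--500.
\bibitem{ar06} M.~A. Arcones. Large deviations for M-estimators. \emph{Ann. Inst. Statist. Math.} 58 (2006), 21--52.
\bibitem{ba60} R.~R. Bahadur. On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22 (1960), 229--252.
\bibitem{ba67} R.~R. Bahadur. Rates of convergence of estimates and test statistics. \emph{Ann. Math. Statist.} 38 (1967), 303--324.
\bibitem{dz} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{er03} M.~S. Ermakov. Asymptotically efficient statistical inference for moderate deviation probabilities. \emph{Theory Probab. Appl.} 48 (2004), 622--641.
\bibitem{er25} M.~S. Ermakov. Bahadur asymptotic efficiency in the zone of moderate deviation probabilities. arXiv:2504.19331, 2025.
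\bibitem{er26} M.~S. Ermakov. Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736, 2026.
\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.
\bibitem{fu} J.~C. Fu. On a theorem of Bahadur on the rate of convergence of point estimators. \emph{Ann. Statist.} 1 (1973), 745--749.
\bibitem{gs} Yu.~Golubev and V.~Spokoiny. Exponential bounds for minimum contrast estimators. \emph{Electron. J. Stat.} 3 (2009), 712--746.
\bibitem{ha} J.~H\'ajek. Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1 (1972), 175--194.
\bibitem{ih} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{kk} A.~D.~M. Kester and W.~C.~M. Kallenberg. Large deviations of estimators. \emph{Ann. Statist.} 14 (1986), 648--664.
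\bibitem{ma} P.~Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.} 28 (2000), 863--884.
\bibitem{na} S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7 (1979), 745--789.
\bibitem{sh} X.~Shen. On Bahadur efficiency and maximum likelihood estimation in general parameter spaces. \emph{Statist. Sinica} 11 (2001), 479--498.
\bibitem{va} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ws} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23 (1995), 339--362.
\end{thebibliography}

\end{document}
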